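# Sparse Johnson–Lindenstrauss transforms whose singular values are all equal

Claude

*Autonomous unpublished manuscript*

**Abstract:** The first Johnson–Lindenstrauss transform (JLT) was a rescaled orthogonal projection, which is perfectly conditioned but dense. The hashing matrices of Kane and Nelson have $n=O(\epsilon^{-2}\ln(1/\delta))$ rows and only $s=O(\epsilon^{-1}\ln(1/\delta))$ nonzero entries $\pm1/\sqrt s$ per column, but their singular values fluctuate. This work shows that one matrix can have both properties. When the number $N$ of columns is at least $C\epsilon^{-2}n\ln n$ and meets a mild divisibility condition, there is a JLT with these parameters in which every realization is an $s$-hashing matrix whose singular values all equal $\sqrt{N/n}$. It comes from a random orthogonal array built by successive halvings. The proof shows that random signs remain sub-Gaussian and almost uncorrelated after being conditioned on exact orthogonality. Partial Hadamard matrices with the restricted isometry property of optimal order are obtained as a special case. If real nonzero entries are allowed, a simpler construction works as soon as $N\ge 2n$.

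## 1 Introduction

A random matrix $\mathfrak H\in\mathbb R^{n\times N}$ is a Johnson–Lindenstrauss transform (JLT) with parameters $\epsilon,\delta\in(0,1/2]$ if every unit vector $x\in\mathbb R^N$ satisfies
$$\mathbb P\big(1-\epsilon\le\|\mathfrak Hx\|\le1+\epsilon\big)\ge1-\delta. \tag{1.1}$$
We call a matrix *$s$-hashing* if each column has exactly $s$ nonzero entries, all equal to $\pm1/\sqrt s$. No independence is implied by this term.

**Theorem 1.1** (Kane and Nelson [18]). *For all $\epsilon,\delta$ and $N$, there is a random $s$-hashing matrix satisfying (1.1) with $n=O(\epsilon^{-2}\ln(1/\delta))$ and $s=O(\epsilon^{-1}\ln(1/\delta))$.*

Random subspace methods in derivative-free optimization need more than (1.1). They also use an upper bound on the largest singular value $s_1(\mathfrak H)$, sometimes with probability one, and a lower bound on the smallest one, $s_n(\mathfrak H)$ [5, 24]. This led Dzahini and Wild [11] to study a variant of hashing matrices with independent entries. They showed that, at fixed density and aspect ratio, its extreme singular values approach $\sqrt{N/n}\pm1$.

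The columns of an $s$-hashing matrix are unit vectors, so $s_n(\mathfrak H)\le\sqrt{N/n}\le s_1(\mathfrak H)$. Equality holds, on either side, exactly when
$$\mathfrak H\mathfrak H^\top=\frac Nn I_n. \tag{1.2}$$
We call an $s$-hashing matrix *orthogonal* if it satisfies (1.2).

**Main goal.** We ask how well conditioned a hashing JLT can be. In particular, can Theorem 1.1 hold for a distribution supported on orthogonal $s$-hashing matrices?

**Brief overview of the difficulty.** Independent uniform columns give $\mathbb E\|\mathfrak H\mathfrak H^\top-\frac NnI_n\|_F^2=N(1-1/n)$. They may also all coincide, so the best bounds valid with probability one are $s_1\le\sqrt N$ and $s_n\ge0$. Orthonormalizing the rows afterwards destroys both the sparsity and the signs.

For sign matrices, (1.2) is a system of about $n^2/2$ Diophantine equations. Algebraic solutions are classical, but they can be too rigid. For example, when $\min(k,N/k)$ is at least polylogarithmic in $N$, one needs $\Omega(k\ln k\ln(N/k))$ random rows of the Walsh–Hadamard matrix to obtain a restricted isometry of order $k$ [2]. An optimal JLT needs only $O(k\ln(N/k))$ rows.

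**Related works.** The projection of Johnson and Lindenstrauss [17] satisfies (1.2). So do fast transforms obtained by subsampling orthogonal matrices [7, 15, 19], but none of these has sparse columns. For $s=1$, buckets of equal size give (1.2) [21], although one nonzero per column cannot give logarithmic dependence on $1/\delta$. Sparse tight frames are constructed in [6], without a JL property. Recent refinements of Theorem 1.1 [14, 22, 25] keep the columns independent. We know of no earlier JLT combining (1.2) with the parameters of Theorem 1.1, even with real entries.

Fourier inversion has been used to count orthogonal arrays [20] and partial Hadamard matrices [10]. Davis [9] obtained asymptotics for the latter when $N\ge Cn^3$. These works impose all the equations at once. We impose them one sign vector at a time, so that each step is a discrepancy problem like those of [12, 13, 23]. The difference is that our constraints come from earlier conditioned steps and do not have independent columns.

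**Our contributions.** Theorem 2.1 and Corollary 2.1 answer the question affirmatively for $N\ge C\epsilon^{-2}n\ln n$, under a divisibility condition. The number of rows has the optimal order [16], and the sparsity is that of Theorem 1.1. The bounds on $s_1$ and $s_n$ are the best possible and hold for every realization. Corollary 2.2 shows that suitably chosen orthogonal sign rows avoid the logarithmic loss of [2]. Theorem 3.1 treats $N\ge2n$, with real entries.

Two limitations should be stated. For sign entries, the range $N<C\epsilon^{-2}n\ln n$ is left open. Also, we do not know an efficient sampler for the sign ensemble, whereas the real ensemble is easy to sample.

**Organization.** Section 2 constructs the orthogonal hashing ensemble and proves that it is a JLT. Section 3 treats real entries, and Section 4 concludes.

## 2 Orthogonal hashing matrices as Johnson–Lindenstrauss transforms

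We write $\|\cdot\|$ for the Euclidean and operator norms, $[\![1,N]\!]=\{1,\dots,N\}$, and $\mathrm i=\sqrt{-1}$. The constants $K_0,\dots,K_4\ge1$, $\rho$ and $p$ are absolute. None of them depends on the large absolute constant $C_0$, which is chosen last. Throughout this section $s,d,N$ are positive integers and
$$b=2^{d-1},\qquad B=2b,\qquad n=sb,\qquad B^2\mid N,\qquad N\ge C_0b^2n\ln N. \tag{2.1}$$
In particular, $N\ge C_0n$.

### 2.1 The orthogonal hashing matrix ensemble

Let $\Gamma=\{-1,1\}^d$, an alphabet of size $B$. Consider an array $g=(g_{ij})\in\Gamma^{s\times N}$, with columns $g_j\in\Gamma^s$. We call its rows *layers*. Write $g_{ij}=(h_{ij},\sigma_{ij})$, where $\sigma_{ij}$ is the last bit. As in the block construction of [18], the array defines an $s$-hashing matrix $\mathfrak M(g)$ with entries
$$\mathfrak M(g)_{(i,w),j}=s^{-1/2}\,\sigma_{ij}\,\mathbf 1_{\{h_{ij}=w\}},\qquad i\in[\![1,s]\!],\quad w\in\{-1,1\}^{d-1}.$$

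We will generate $g$ so that in any two layers all pairs of symbols occur equally often. Such an array is called an *orthogonal array of strength two*.

The constraints are encoded by additive functions. For $0\le k\le s-1$, let $\mathcal V_k$ be the space of functions on $\Gamma^s$ of the form
$$u(\gamma)=u_0+\sum_{\ell=1}^ku_\ell(\gamma_\ell),\qquad u_0\in\mathbb R,\quad u_\ell\in\mathbb R^\Gamma .$$
Let $G$ be uniform on $\Gamma^s$, and give $\mathcal V_k$ the Euclidean norm $\|u\|_*^2=B\,\mathbb E\,u(G)^2$. In the *centered* representation, where $u_1,\dots,u_k$ have mean zero,
$$\|u\|_*^2=Bu_0^2+\sum_{\ell=1}^k\|u_\ell\|^2. \tag{2.2}$$
Hence $\max|u|\le\sqrt s\,\|u\|_*$. Also $\dim\mathcal V_k\le2n$.

Let $\Lambda_k$ be the set of elements of $\mathcal V_k$ with values in $\pi\mathbb Z$. Its Voronoi region is
$$\mathcal D_k=\{u\in\mathcal V_k:\ \|u\|_*=\operatorname{dist}(u,\Lambda_k)\}.$$
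For $T\subseteq[\![1,N]\!]$, put
$$\alpha_k(T)=\max\Big\{\sum_{j\in T}v(g_j)^2:\ v\in\mathcal V_k,\ \|v\|_*=1\Big\}.$$
This quantity depends only on the first $k$ layers, is nondecreasing in $k$ and $T$, and is at most $s|T|$.

We also need a nonvanishing majorant of $|\cos|$. Fix a smooth, even, $\pi$-periodic function $\chi$ with $0\le\chi\le1/4$, such that $\chi=0$ on $[-\pi/4,\pi/4]$ and $\chi(\pi/2)>0$. Set
$$\psi=\sqrt{\cos^2+\chi},\qquad U=-\ln\psi,\qquad K_0=\sup_{\mathbb R}\,\max\{\psi^{-2},|U''|,|U'''|\}.$$
On $[-\pi/4,\pi/4]$ we have $\psi=\cos$ and $U''\ge1$. Everywhere $\psi^2\le1-\frac12\sin^2$, so $U\ge\frac14\sin^2$.

**Definition 2.1** (Cells). Let $i=k+1\le s$, and let $w$ be a word in $\{-1,1\}$ of length $0\le|w|\le d-1$. The *cell* $S=S(i,w)$ is the set of $j$ for which $g_{ij}$ begins with $w$. Its *classes* are the sets $\{j\in S:g_{\ell j}=\gamma\}$, for $\ell\le k$ and $\gamma\in\Gamma$. Its *weight* is $\mu=N/(2^{|w|}B)$.

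A vector $r\in\{-1,1\}^S$ is *balanced* if it sums to zero on $S$ and on each class. Equivalently, $\sum_{j\in S}r_ju(g_j)=0$ for all $u\in\mathcal V_k$.

The cell is *regular* if the following conditions hold, with $\rho$ as in Proposition 2.2.

- **(R1)** $|S|=B\mu$, and every class has $\mu$ elements.
- **(R2)** $\sum_{j\in S}U''(u(g_j))\,v(g_j)^2\ge\mu/2$ for all $u,v\in\mathcal V_k$ with $\|u\|_*\le\rho$ and $\|v\|_*=1$.
- **(R3)** $\sum_{j\in S}\sin^2u(g_j)\ge\rho^2\mu/200$ for all $u\in\mathcal D_k$ with $\|u\|_*\ge\rho$.

There are fewer than $2n$ cells. By (2.1), each weight is an even integer, and
$$N\ge\mu\ge\frac N{2b^2}\ge\frac{C_0}2\,n\ln N. \tag{2.3}$$

**Definition 2.2** (Orthogonal hashing ensemble). Generate the layers of $g$ in order, each in $d$ rounds. A round appends one bit to every symbol of the current layer, independently over the current cells given the past.

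- On a regular cell, the new bits form a uniformly random balanced vector. Such vectors exist by Lemma 2.1.
- On any other cell, the new bits are independent and uniform.

With $K_3$ as in Lemma 2.3, let $\mathcal E$ be the event that all cells are regular and that
$$\alpha_{s-1}(T)\le K_3s\ln N\quad\text{whenever }|T|\le2s. \tag{2.4}$$
Let $D_\xi$ be a diagonal matrix of independent uniform signs, independent of $g$. The *orthogonal hashing ensemble* is the law of $\mathfrak H=\mathfrak M(g)D_\xi$ conditioned on $\mathcal E$.

**Proposition 2.1.** *If all cells satisfy (R2) and (R3), then all cells are regular and $\mathfrak M(g)D_\xi$ satisfies (1.2).*

*Proof.* A balanced vector halves its cell and each of the classes. By induction over the rounds, (R1) therefore holds for every cell. At the end, each symbol occurs $N/B$ times in each layer, and each pair of symbols occurs $N/B^2$ times in each pair of layers.

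Every row of $\mathfrak M(g)$ thus has squared norm $N/(bs)=N/n$. Rows of one layer have disjoint supports. Rows of different layers show each of the four sign patterns equally often on their common support, so they are orthogonal. ∎

### 2.2 Sub-Gaussian balanced vectors and orthogonal Johnson–Lindenstrauss transforms

Our main results are the following.

**Theorem 2.1.** *There are absolute constants $C_0,c_0>0$ with the following property. Under (2.1), the orthogonal hashing ensemble is well defined and is supported on orthogonal $s$-hashing matrices. For every unit vector $x$ and every $\epsilon\in(0,1)$ with $\epsilon N\ge C_0bn\ln N$,*
$$\mathbb P\big(\big|\|\mathfrak Hx\|^2-1\big|>\epsilon\big)\le12\exp\big(-c_0\min\{\epsilon^2n,\ \epsilon s\}\big). \tag{2.5}$$

**Corollary 2.1.** *There is an absolute constant $C_1$ such that the following holds. Let $\epsilon,\delta\in(0,1/2]$, let $b$ be the power of two in $[1/\epsilon,2/\epsilon)$, and put*
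$$s=\lceil c_0^{-1}\epsilon^{-1}\ln(12/\delta)\rceil,\qquad n=sb.$$
*For every multiple $N$ of $4b^2$ with $N\ge C_1\epsilon^{-2}n\ln n$, there is a random $n\times N$ $s$-hashing matrix that satisfies (1.1) and always has*
$$s_1(\mathfrak H)=s_n(\mathfrak H)=\sqrt{N/n}.$$

A *partial Hadamard matrix* is a $\pm1$ matrix with orthogonal rows. A matrix $\Phi$ is a *restricted isometry of order $k$ and level $\epsilon$* if $|\|\Phi z\|^2-\|z\|^2|\le\epsilon\|z\|^2$ for all $z$ with at most $k$ nonzero entries.

**Corollary 2.2.** *There is an absolute constant $C_2$ such that the following holds. Let $4\mid N$, $1\le k\le N$ and $\epsilon\in(0,1)$, and suppose that*
$$C_2\epsilon^{-2}k\ln(eN/k)\le n\le\frac{\epsilon N}{C_2\ln N}.$$
*Then some $n\times N$ partial Hadamard matrix, divided by $\sqrt n$, is a restricted isometry of order $k$ and level $\epsilon$.*

The proof has three parts. Regularity makes the new bits sub-Gaussian (Lemma 2.1). Sub-Gaussian bits make the columns obey the Chernoff bounds of independent columns, up to a constant in the exponent (Lemma 2.2). These bounds in turn keep all cells regular (Lemma 2.3). From now on, probabilities refer to the unconditioned process.

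We begin with the basic properties of additive functions.

**Proposition 2.2.** *There are absolute constants $K_1\ge1$ and $\rho\in(0,1)$ such that the following statements hold for all $u,v\in\mathcal V_k$ with $\|v\|_*=1$.*

*(i) $\Lambda_k$ is a lattice of full rank. Each of its elements has a representation in which $u_0,\dots,u_k$ take values in $\pi\mathbb Z$. The region $\mathcal D_k$ lies between the centered balls of radii $\pi/2$ and $N$.*

*(ii) If $u\in\mathcal D_k$, then $\mathbb E\sin^2u(G)\ge\min\{1/4,\ \|u\|_*^2/(30B)\}$.*

*(iii) $\mathbb E\big[v(G)^4e^{v(G)^2/100}\big]\le K_1/B$.*

*(iv) If $\|u\|_*\le\rho$, then $\mathbb E\big[U''(u(G))\,v(G)^2\big]\ge7/(8B)$.*

*Proof.* (i) For the representation, let $u_0$ be the value at a base point and let $u_\ell$ be the increment along the $\ell$th coordinate.

A nonzero additive function is nonzero on at least a fraction $1/B$ of $\Gamma^s$. Indeed, either it is constant, or it is nonconstant on every line in some fixed coordinate direction. Nonzero elements of $\Lambda_k$ therefore have norm at least $\pi$.

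Reducing each $u_\ell$ modulo $\pi$ shows that every point of $\mathcal V_k$ lies within distance $\pi s\sqrt B/2\le N$ of $\Lambda_k$.

(ii) Suppose that $\tau:=\mathbb E\sin^2u(G)\le1/4$. By moving constants into $u_0$, we may assume that
$$z_\ell:=\mathbb E\,e^{2\mathrm iu_\ell(G_\ell)}\ge0\qquad(\ell\ge1).$$
Subtract an element of $\Lambda_k$ so that $|u_\ell|\le\pi/2$ for all $\ell\ge0$. This changes neither $\tau$ nor the $z_\ell$, and it cannot decrease $\|u\|_*$.

With $z_0=\cos2u_0$, we have $\prod_{\ell\ge0}z_\ell=1-2\tau\ge1/2$, so all $z_\ell$ are positive. Hence
$$\frac8{\pi^2}\sum_{\ell\ge0}\mathbb E u_\ell^2\le\sum_{\ell\ge0}(1-z_\ell)\le-\ln(1-2\tau)\le4\tau .$$
It follows that $\operatorname{Var}u(G)\le\sum_{\ell\ge0}\mathbb Eu_\ell^2\le5\tau$.

For $\ell\ge1$ we have $\mathbb E\sin2u_\ell=0$. The inequality $|t-\frac12\sin2t|\le t^2$ then gives $|\mathbb Eu_\ell|\le\mathbb Eu_\ell^2$. Therefore $|\mathbb Eu(G)|\le\sqrt{5\tau}+5\tau\le5\sqrt\tau$, and $\|u\|_*^2\le30B\tau$.

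(iii) Use the centered representation. By (2.2), $v_0^2\le1/B$, and $Q=\sum_{\ell\ge1}v_\ell(G_\ell)^2$ satisfies $Q\le1$ and $\mathbb EQ\le1/B$. For integers $m\ge1$, symmetrization and Khintchine's inequality give
$$\mathbb E(v(G)-v_0)^{2m}\le(8m)^m\,\mathbb EQ^m\le(8m)^m/B .$$
Thus $\mathbb Ev(G)^{2m}\le(32m)^m/B$. Expanding the exponential proves the claim, since $32e<100$.

(iv) We have $U''(t)\ge1-2K_0\mathbf 1_{\{|t|>\pi/4\}}$ and $\mathbb P(|u(G)|>\pi/4)\le2\rho^2/B$. By Cauchy–Schwarz and (iii), the expectation is at least $(1-2K_0\sqrt{2K_1}\,\rho)/B$. Take $\rho=1/(16K_0\sqrt{2K_1})$. ∎

We will use the Brascamp–Lieb variance inequality [3, Theorem 4.1] in its standard form for convex bodies. Suppose that a probability measure on a convex body has density $e^{-W}$, with $\nabla^2W\succeq\kappa I$ and $\kappa>0$. Then every smooth $F$ satisfies
$$\operatorname{Var}F\le\kappa^{-1}\,\mathbb E\|\nabla F\|^2. \tag{2.6}$$
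If $F$ is linear, applying (2.6) to the measures tilted by $e^{\lambda F}$ bounds the second derivative of $\ln\mathbb Ee^{\lambda F}$. Consequently,
$$\mathbb P(|F-\mathbb EF|>t)\le2\exp\big(-\kappa t^2/(2\|\nabla F\|^2)\big). \tag{2.7}$$

The next lemma is the main step. The idea behind its first part, bounding a Laplace transform through absolute values on the Fourier side, is familiar from Banaszczyk's treatment of discrete Gaussian measures [1].

**Lemma 2.1** (Balanced vectors). *A regular cell $S$ of weight $\mu$ in layer $k+1$ has at least $2^{|S|}N^{-4n}/4$ balanced vectors. A uniformly random balanced vector $r$ has the following properties.*

*(i) $\mathbb Ee^{\langle\theta,r\rangle}\le e^{K_2\|\theta\|^2}$ for all $\theta\in\mathbb R^S$, where $K_2=2e^{K_0/2}$.*

*(ii) If $y$ is supported on $T\subseteq S$, then*
$$\big|\mathbb E\langle y,r\rangle^2-\|y\|^2\big|\le\frac{8\alpha_k(T)+1}\mu\,\|y\|^2 .$$
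*In particular, $|\mathbb E\,r_jr_{j'}|\le17s/\mu$ for $j\ne j'$.*

*Proof. Step 1 (Fourier inversion).* Write $t_j=u(g_j)$ for $j\in S$; these are linear functions of $u\in\mathcal V_k$. If $u\in\Lambda_k$, then (R1), Proposition 2.2(i) and the evenness of $\mu$ give
$$\sum_jr_jt_j\equiv\sum_jt_j\equiv0\pmod{2\pi}$$
for every sign vector $r$. So $u\mapsto e^{\mathrm i\sum_jr_jt_j}$ is a character of the torus $\mathcal V_k/\Lambda_k$. It is trivial exactly when $r$ is balanced.

Normalize Lebesgue measure so that $\mathcal D_k$ has mass one. For any functions $f_j$ on $\{-1,1\}$, we obtain
$$2^{-|S|}\sum_{r\text{ balanced}}\ \prod_{j\in S}f_j(r_j)=\int_{\mathcal D_k}\prod_{j\in S}\frac{f_j(1)e^{\mathrm it_j}+f_j(-1)e^{-\mathrm it_j}}2\,du. \tag{2.8}$$

*Step 2 (Localization).* Define
$$\Psi(u)=\prod_{j\in S}\psi(t_j),\qquad\mathcal B=\{\|u\|_*\le\rho\},\qquad\mathcal K=\{u\in\mathcal B:\max_j|t_j|\le\pi/4\},$$
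and put $J=\int_{\mathcal K}\Psi$. We claim that
$$J\ge\tfrac12N^{-4n}\qquad\text{and}\qquad\int_{\mathcal D_k\setminus\mathcal K}\Psi\le N^{-3}J. \tag{2.9}$$

On the ball of radius $1/N$ we have $|t_j|\le\sqrt s/N$. This ball thus lies in $\mathcal K$, and on it $\Psi\ge(1-s/(2N^2))^N\ge1/2$. Its measure is at least $N^{-4n}$, because $\mathcal D_k$ lies in the ball of radius $N$ and $\dim\mathcal V_k\le2n$. This proves the first bound.

By (R2), the Hessian of $-\ln\Psi$ is at least $(\mu/2)I$ on $\mathcal B$. The function $\Psi$ is even and $\|\nabla t_j\|_*^2\le s$. Hence (2.7) and a union bound give
$$\int_{\mathcal B\setminus\mathcal K}\Psi\le2Ne^{-\mu/(8s)}\int_{\mathcal B}\Psi .$$
On $\mathcal D_k\setminus\mathcal B$, (R3) and $U\ge\frac14\sin^2$ give $\Psi\le e^{-\rho^2\mu/800}$. The second bound in (2.9) now follows from (2.3) and the first bound, for $C_0$ large.

*Step 3 (Laplace transform).* Let $P_0$ be the proportion of sign vectors that are balanced. By (2.8), $P_0=\int_{\mathcal D_k}\prod_j\cos t_j$. The integrand equals $\Psi$ on $\mathcal K$ and is at most $\Psi$ in absolute value elsewhere. So $|P_0-J|\le N^{-3}J$, which proves the stated count.

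For real $\theta$ and $t$,
$$|\cosh(\theta+\mathrm it)|^2=\cos^2t+\sinh^2\theta\le\psi(t)^2(1+K_0\sinh^2\theta)\le\psi(t)^2e^{K_0\theta^2}.$$
Applying (2.8) with $f_j(r_j)=e^{\theta_jr_j}$ and dividing by $P_0$, we get
$$\mathbb Ee^{\langle\theta,r\rangle}\le2e^{K_0\|\theta\|^2/2}.$$
This proves (i) when $\|\theta\|\ge1$. For $0<\|\theta\|<1$, the symmetry of $r$ and the power series of $\cosh$ give
$$\mathbb Ee^{\langle\theta,r\rangle}=\mathbb E\cosh\langle\theta,r\rangle\le1+\|\theta\|^2\,\mathbb E\cosh\langle\theta/\|\theta\|,r\rangle\le1+K_2\|\theta\|^2 .$$

*Step 4 (Covariance).* Define
$$M_{jj'}=J^{-1}\int_{\mathcal K}\tan t_j\tan t_{j'}\,\Psi ,$$
so that $|M_{jj'}|\le1$. For $j\ne j'$, (2.8) gives
$$P_0\,\mathbb E\,r_jr_{j'}=-\int_{\mathcal D_k}\sin t_j\sin t_{j'}\prod_{l\ne j,j'}\cos t_l .$$
The integrand is at most $K_0\Psi$ in absolute value. By (2.9), $|\mathbb E\,r_jr_{j'}+M_{jj'}|\le4K_0N^{-3}$. Therefore
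$$\mathbb E\,rr^\top-I=\operatorname{diag}(M)-M+R,\qquad\|R\|\le4K_0N^{-2}\le1/\mu. \tag{2.10}$$

Let $y$ be supported on $T$. The function $F=\sum_jy_j\tan t_j$ is odd on the symmetric convex body $\mathcal K$. There $\tan'\le2$, so $\|\nabla F\|_*^2\le4\alpha_k(T)\|y\|^2$. By (2.6),
$$0\le y^\top My=\operatorname{Var}F\le\frac{8\alpha_k(T)}\mu\|y\|^2 .$$
Thus the $T\times T$ submatrices of $M$ and of $\operatorname{diag}(M)$ both lie between $0$ and $(8\alpha_k(T)/\mu)I$. Their difference has norm at most $8\alpha_k(T)/\mu$, and (2.10) proves (ii). For the last assertion, take $y=e_j+e_{j'}$ and use $\alpha_k(\{j,j'\})\le2s$. ∎

Properties (i) and (ii) also hold for independent uniform signs. Conditionally on the past, they therefore hold in every cell, regular or not.

The next lemma compares the columns of $g$ with independent ones. Its proof uses the duality between product inequalities and subadditivity of entropy, as developed by Carlen and Cordero-Erausquin [4]. The exponent $p$ does not grow with the number of rounds.

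**Lemma 2.2** (Comparison with independent columns). *Let $p=4K_2$. For all positive functions $f_1,\dots,f_N$ on $\Gamma^s$,*
$$\mathbb E\prod_{j=1}^Nf_j(g_j)\le\prod_{j=1}^N\big(\mathbb Ef_j(G)^p\big)^{1/p}. \tag{2.11}$$
*Consequently, if $S=S(k+1,w)$ has weight $\mu$ and $f:\Gamma^s\to\mathbb R$ depends only on the first $k$ coordinates, then*
$$\mathbb E\exp\Big(\frac1p\sum_{j\in S}f(g_j)\Big)\le\exp\Big(\frac{B\mu}p\big(\mathbb Ee^{f(G)}-1\big)\Big). \tag{2.12}$$

*Proof.* Consider one round, conditionally on the past, and let $P$ be the law of its bits $r\in\{-1,1\}^N$. Independence over the cells gives $\mathbb E_Pe^{\langle\theta,r\rangle}\le e^{K_2\|\theta\|^2}$ for all $\theta\in\mathbb R^N$.

Let $\phi_j$ be positive functions on $\{-1,1\}$. Let $Q$ have density proportional to $\prod_j\phi_j(r_j)$ with respect to $P$, and put $m=\mathbb E_Qr$. Writing $\mathrm{KL}$ for relative entropy, we have
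$$\ln\mathbb E_P\prod_j\phi_j(r_j)=\sum_j\mathbb E_Q\ln\phi_j(r_j)-\mathrm{KL}(Q\|P).$$
The Gibbs variational principle gives
$$\mathrm{KL}(Q\|P)\ge\sup_\theta\big(\langle\theta,m\rangle-K_2\|\theta\|^2\big)=\|m\|^2/p .$$
The $j$th marginal of $Q$ has relative entropy at most $m_j^2$ with respect to a uniform sign. The same principle therefore gives
$$p\,\mathbb E_Q\ln\phi_j(r_j)\le\ln\frac{\phi_j(1)^p+\phi_j(-1)^p}2+m_j^2 .$$
Combining the three displays yields
$$\mathbb E_P\prod_j\phi_j(r_j)\le\prod_j\Big(\frac{\phi_j(1)^p+\phi_j(-1)^p}2\Big)^{1/p}.$$

Apply this inequality to the $sd$ rounds in reverse order. Each application replaces $f_j^p$ by its average over one more bit of column $j$, which proves (2.11).

For (2.12), take $f_j(\gamma)=e^{f(\gamma)/p}$ if $\gamma_{k+1}$ begins with $w$, and $f_j(\gamma)=1$ otherwise. The right side of (2.11) becomes $(1+2^{-|w|}(\mathbb Ee^{f(G)}-1))^{N/p}$, and $2^{-|w|}N=B\mu$. ∎

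**Lemma 2.3** (Persistence of regularity). *For a suitable absolute constant $K_3$, we have $\mathbb P(\mathcal E)\ge1/2$.*

*Proof. Step 1 (Fixed test functions).* Fix the index $(k+1,w)$ of a cell $S$.

Let $u\in\mathcal D_k$ with $\|u\|_*\ge\rho$, and take $f=-\sin^2u$. Since $e^{-t}-1\le-t/2$ on $[0,1]$, Proposition 2.2(ii) gives $B(\mathbb Ee^{f(G)}-1)\le-\rho^2/60$. By (2.12) and Markov's inequality,
$$\mathbb P\Big(\sum_{j\in S}\sin^2u(g_j)\le\frac{\rho^2\mu}{120}\Big)\le e^{-\rho^2\mu/(120p)}. \tag{2.13}$$

Next let $\|u\|_*\le\rho$ and $\|v\|_*=1$. Take $f=-\lambda U''(u)v^2$, with $\lambda=1/(100K_0^2K_1)$. Using $e^t-1\le t+t^2e^{|t|}$ and Proposition 2.2(iii) and (iv), we find
$$B(\mathbb Ee^{f(G)}-1)\le-\tfrac78\lambda+\lambda^2K_0^2K_1\le-\tfrac34\lambda .$$
Hence
$$\mathbb P\Big(\sum_{j\in S}U''(u(g_j))v(g_j)^2\le\frac{5\mu}8\Big)\le e^{-\lambda\mu/(8p)}. \tag{2.14}$$

*Step 2 (Nets).* Each of the three parameter sets in (R2) and (R3) lies in the ball of radius $N$. Each therefore contains an $N^{-4}$-net with at most $(3N^5)^{2n}$ points.

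On these sets, the sums in (2.13) and (2.14) are Lipschitz in each parameter with constant at most $2K_0Ns^{3/2}$. Moving to the nets changes them by at most $1$. This is less than the margins $\rho^2\mu/300$ and $\mu/8$ by which the thresholds in (2.13) and (2.14) exceed those in (R3) and (R2).

By (2.3), a union bound over the nets and the cells shows that (R2) or (R3) fails somewhere with probability at most $1/4$, for $C_0$ large. Otherwise all cells are regular, by Proposition 2.1.

*Step 3 (The bound (2.4)).* Fix $T$ with $|T|=2s$ and a unit vector $y$ supported on $T$. Define $Y=(Y_1,\dots,Y_{s-1})$ by
$$Y_\ell=\sum_jy_j\big(e_{g_{\ell j}}-B^{-1}\mathbf 1\big)\in\mathbb R^\Gamma,$$
where $\mathbf 1$ is the all-ones vector. By (2.2),
$$\max_{v\in\mathcal V_{s-1},\ \|v\|_*=1}\Big(\sum_jy_jv(g_j)\Big)^2=\frac1B\Big(\sum_jy_j\Big)^2+\|Y\|^2\le s+\|Y\|^2. \tag{2.15}$$

Let $\tilde Y$ be defined in the same way from independent uniform symbols. Then $\mathbb E\|\tilde Y_\ell\|\le1$, and changing the $j$th symbol changes $\|\tilde Y_\ell\|$ by at most $\sqrt2|y_j|$. The bounded differences inequality gives $\mathbb P(\|\tilde Y_\ell\|>1+t)\le e^{-t^2}$. The $\tilde Y_\ell$ are independent, so $\mathbb Ee^{c\|\tilde Y\|^2}\le2^s$ for an absolute $c>0$.

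Let $z$ be an independent standard Gaussian vector. By (2.11) and Jensen's inequality,
$$\mathbb Ee^{c\|Y\|^2/p^2}=\mathbb E_z\mathbb E\,e^{\sqrt{2c}\langle z,Y\rangle/p}\le\mathbb E_z\big(\mathbb E\,e^{\sqrt{2c}\langle z,\tilde Y\rangle}\big)^{1/p}\le\big(\mathbb Ee^{c\|\tilde Y\|^2}\big)^{1/p}\le2^s .$$

Take a union bound over the at most $N^{2s}$ sets $T$ and over a $\frac12$-net of at most $5^{2s}$ vectors $y$ for each $T$. With probability at least $3/4$, all these vectors satisfy $\|Y\|^2\le Cs\ln N$, for an absolute $C$. Finally, $\alpha_{s-1}(T)$ is at most four times the maximum over the net of the left side of (2.15). This proves (2.4). ∎

Balanced signs are slightly correlated, which creates a bias in each layer. We control it with the following result of Krahmer and Ward [19, Theorem 3.1].

**Theorem 2.2.** *Let $\epsilon\in(0,1)$, and let $\Phi$ be a restricted isometry of order $k$ and level $\epsilon/4$. Then every unit vector $x$ satisfies*
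$$\mathbb P\big(\big|\|\Phi D_\xi x\|^2-1\big|>\epsilon\big)\le4e^{-k/40}.$$

We apply this theorem to the square root of a conditional covariance matrix. Applying it to $\mathfrak M(g)$ itself would cost a logarithmic factor in $n$.

#### Proof of Theorem 2.1

By Lemma 2.3 and Proposition 2.1, the ensemble is well defined and satisfies (1.2). It remains to prove (2.5). Put $y=D_\xi x$.

Let $\mathcal F_i$ be generated by $\xi$ and the first $i$ layers. Let $\mathcal G_i$ be generated by $\mathcal F_{i-1}$ and $(h_{ij})_j$. Call the cells of the last round of a layer its *buckets*; they have weight $N/(2b^2)$. For a bucket $S$ of layer $i$, put
$$r_S=(\sigma_{ij})_{j\in S},\qquad Z_S=\langle y_S,r_S\rangle^2-\|y_S\|^2,$$
and let $Z_i$ be the sum of the $Z_S$ over the buckets of that layer.

Let $\Sigma_i$ be the $N\times N$ block-diagonal matrix with blocks $\mathbb E[r_Sr_S^\top\mid\mathcal G_i]$. Then $\mathbb E[Z_i\mid\mathcal G_i]=y^\top\Sigma_iy-1$. With $\Sigma=s^{-1}\sum_i\Sigma_i$ and $\Delta_i=Z_i-\mathbb E[Z_i\mid\mathcal G_i]$, we have
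$$\|\mathfrak M(g)y\|^2-1=(y^\top\Sigma y-1)+\frac1s\sum_{i=1}^s\Delta_i. \tag{2.16}$$

*Step 1 (Bias).* The matrix $\Sigma$ is positive semidefinite and depends only on $g$. Let $z$ have at most $2s$ nonzero entries. On $\mathcal E$, Lemma 2.1(ii) and (2.4), applied in every bucket, give
$$\big|z^\top\Sigma z-\|z\|^2\big|\le\frac{2b^2(8K_3s\ln N+1)}N\|z\|^2\le\frac{18K_3bn\ln N}N\|z\|^2\le\frac\epsilon8\|z\|^2,$$
provided that $C_0\ge144K_3$. Conditionally on $g$, apply Theorem 2.2 to $\Sigma^{1/2}$, with order $2s$ and with $\epsilon/2$ in place of $\epsilon$. This yields
$$\mathbb P\big(\mathcal E,\ |y^\top\Sigma y-1|>\epsilon/2\big)\le4e^{-s/20}. \tag{2.17}$$

*Step 2 (Collisions).* Two distinct indices in a cell of weight $\mu$ receive the same next bit with conditional probability at most $\frac12(1+17s/\mu)$. The sum of $17s/\mu$ over the first $d-1$ rounds is at most $34bn/N\le\ln2$. Therefore
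$$\mathbb P(h_{ij}=h_{ij'}\mid\mathcal F_{i-1})\le2/b\qquad(j\ne j').$$
Put $V_S=\sum_{j,j'\in S,\ j\ne j'}x_j^2x_{j'}^2$, and let $V_i$ be the sum of the $V_S$ over the buckets of layer $i$. Then
$$V_i\le1,\qquad\mathbb E[V_i\mid\mathcal F_{i-1}]\le2/b. \tag{2.18}$$

*Step 3 (Fluctuations).* As in the analysis of independent columns in [8], we first integrate over the signs and then over the buckets.

Condition on $\mathcal G_i$. Let $y'$ be obtained from $y_S$ by setting an entry of largest modulus to zero. Then
$$Z_S=\langle y',r_S\rangle\,\langle2y_S-y',r_S\rangle-\|y'\|^2$$
and
$$\|y_S\|^2\|y'\|^2\le\sum_{j\in S}y_j^2\big(\|y_S\|^2-y_j^2\big)=V_S .$$
By Lemma 2.1(i), the two inner products have sub-Gaussian norms $O(\|y'\|)$ and $O(\|y_S\|)$. Hence $Z_S$ and its centered version have subexponential norm $O(\sqrt{V_S})$ [26, Lemma 2.7.7].

The buckets are conditionally independent. By [26, Proposition 2.7.1], there is thus an absolute $K_4$ such that, for $|\lambda|\le1/K_4$,
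$$\mathbb E[e^{\lambda\Delta_i}\mid\mathcal G_i]\le e^{K_4^2\lambda^2V_i}\le1+2K_4^2\lambda^2V_i .$$
By (2.18), $\mathbb E[e^{\lambda\Delta_i}\mid\mathcal F_{i-1}]\le e^{4K_4^2\lambda^2/b}$. Iterate over the layers and apply Markov's inequality with $|\lambda|=\min\{1/K_4,\ \epsilon b/(16K_4^2)\}$. With $c_0=1/(64K_4^2)$, this gives
$$\mathbb P\Big(\Big|\sum_i\Delta_i\Big|>\frac{\epsilon s}2\Big)\le2e^{-|\lambda|\epsilon s/4}\le2\exp\big(-c_0\min\{\epsilon^2n,\epsilon s\}\big). \tag{2.19}$$

In view of (2.16), adding (2.17) and (2.19) and dividing by $\mathbb P(\mathcal E)\ge1/2$ proves (2.5). ∎

#### Proof of Corollary 2.1

Since $2\le1/\epsilon\le b\le n$, we have $\ln(C_1\epsilon^{-2}n\ln n)\le(2\ln C_1+4)\ln n$. The function $N/\ln N$ is increasing for $N\ge3$, so
$$\frac N{\ln N}\ge\frac{C_1}{2\ln C_1+4}\,\epsilon^{-2}n\ge C_0b^2n$$
for $C_1$ large. Thus (2.1) holds. Since $\epsilon b\ge1$, we also have $\epsilon N\ge C_0bn\ln N$ and $\epsilon^2n\ge\epsilon s$. The right side of (2.5) is therefore at most $\delta$, which implies (1.1). ∎

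#### Proof of Corollary 2.2

Take $b=1$ and $s=n$, so that $\sqrt n\,\mathfrak H$ is a partial Hadamard matrix. For each support of size $k$, choose a $\frac14$-net of its unit sphere, with at most $(9eN/k)^k$ points in total. Apply (2.5) with $\epsilon/2$ at each point. For $C_2$ large, all these estimates hold simultaneously with positive probability. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on a $\frac14$-net, which gives the result. ∎

**Remark 2.1.** The construction produces many solutions of (1.2). By the count in Lemma 2.1, each array in $\mathcal E$ has probability at most $B^{-sN}(4N^{4n})^{2n}$. There are thus at least $\frac12B^{sN}(4N^{4n})^{-2n}$ such arrays. For $b=1$, this gives at least $2^{nN-O(n^2\ln N)}$ partial Hadamard matrices whenever $4\mid N$ and $N\ge C_0n\ln N$. This is much coarser than the asymptotics of [9], but it holds in a nearly linear range.

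## 3 Equal singular values at small compression ratios: real entries

If the nonzero entries may be arbitrary reals, the arithmetic constraints disappear and small Haar rotations can replace the halving process.

**Theorem 3.1.** *Let $s,b,m$ be positive integers with $m\ge2b$, and put $n=sb$ and $N=sm$. There is a random $n\times N$ matrix $\mathfrak H$ that always satisfies (1.2) and has unit columns with at most $2s$ nonzero entries each. For every unit vector $x$ and every $\epsilon>0$,*
$$\mathbb P\big(\big|\|\mathfrak Hx\|^2-1\big|>\epsilon\big)\le2\exp\big(-\min\{\epsilon^2n/48,\ \epsilon s/16\}\big).$$

We use the "spectral tetris" frames of [6], whose short construction we recall.

**Lemma 3.1.** *If $m\ge2b$, there are unit vectors $f_1,\dots,f_m\in\mathbb R^b$, each with at most two nonzero entries, such that $\sum_jf_jf_j^\top=(m/b)I_b$.*

*Proof.* Let $\phi_\beta$ be the fractional part of $\beta m/b$. For $1\le\beta<b$, take the two vectors
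$$\sqrt{\phi_\beta/2}\;e_\beta\pm\sqrt{1-\phi_\beta/2}\;e_{\beta+1}.$$
The sum of their outer products over $\beta$ is diagonal. Its first entry falls short of $m/b$ by $\lfloor m/b\rfloor$. For $\beta\ge2$, its $\beta$th entry falls short by $\lfloor\beta m/b\rfloor-\lfloor(\beta-1)m/b\rfloor-2$. These are nonnegative integers, so they can be made up with copies of the $e_\beta$. Taking traces shows that there are $m$ vectors in all. ∎

#### Proof of Theorem 3.1

Let $O_1,\dots,O_m$ be Haar orthogonal $s\times s$ matrices, and let $\pi_1,\dots,\pi_s$ be uniform permutations of $[\![1,m]\!]$, all independent. Split $x$ into blocks $x_1,\dots,x_m\in\mathbb R^s$. Define the $i$th block of $\mathfrak Hx$ to be
$$\sum_{j=1}^m(O_jx_j)_i\,f_{\pi_i(j)}\in\mathbb R^b,\qquad i\in[\![1,s]\!].$$
Then $\mathfrak H$ is the product of $I_s\otimes[f_1\cdots f_m]$ with an orthogonal matrix, so (1.2) holds. Its columns are unit vectors with at most $2s$ nonzero entries.

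Write $O_jx_j=a_j\theta_j$, where $a_j=\|x_j\|$ and the $\theta_j$ are independent and uniform on the unit sphere of $\mathbb R^s$. Let $Q_i$ be the $m\times m$ matrix with zero diagonal and off-diagonal entries $a_ja_{j'}\langle f_{\pi_i(j)},f_{\pi_i(j')}\rangle$. Then
$$Z:=\|\mathfrak Hx\|^2-1=\sum_i\sum_{j\ne j'}(Q_i)_{jj'}\,\theta_{ji}\theta_{j'i}.$$
We have $\|Q_i\|_F\le1$. Moreover $\mathbb E\|Q_i\|_F^2\le1/b$, because for $j\ne j'$
$$\mathbb E\langle f_{\pi_i(j)},f_{\pi_i(j')}\rangle^2=\frac{m^2/b-m}{m(m-1)}\le\frac1b .$$

Multiply the $\theta_j$ by independent chi variables $R_j$ with $s$ degrees of freedom, which turns them into standard Gaussian vectors. Then $Z$ becomes a sum of independent variables $W_i=z_i^\top Q_iz_i$, with $z_i$ standard Gaussian in $\mathbb R^m$. The conditional expectation of this sum, given the $\theta_j$ and $\pi_i$, is $\nu Z$, where $\nu=(\mathbb ER_1)^2\ge s/2$.

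Let $|\lambda|\le1/4$. Diagonalize the traceless matrix $Q_i$ and use $-\ln(1-t)-t\le t^2$ for $|t|\le1/2$. This gives
$$\mathbb E[e^{\lambda W_i}\mid\pi_i]\le e^{2\lambda^2\|Q_i\|_F^2}\le1+3\lambda^2\|Q_i\|_F^2 .$$
By Jensen's inequality, $\mathbb Ee^{\lambda\nu Z}\le e^{3\lambda^2s/b}$. Markov's inequality with $|\lambda|=\min\{1/4,\ \epsilon b/12\}$ yields $\mathbb P(|Z|>\epsilon)\le2e^{-|\lambda|\epsilon s/4}$, as claimed. ∎

## 4 Conclusion

An $s$-hashing matrix can be an exact multiple of an orthogonal projection and still be a JLT with the dimension and sparsity of Kane and Nelson. In particular, the extreme singular values of a hashing JLT can take their best possible values with probability one. With sign entries, we proved this for compression ratios $N/n$ at least of order $\epsilon^{-2}\ln n$. With real entries, any ratio of at least two suffices.

Two questions remain. The first is whether a sign ensemble with these properties can be sampled in polynomial time. The second is whether one exists at bounded compression ratios.
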